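\documentclass[a4paper,11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}

\usepackage{amsmath,amsthm,amsfonts,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{\Large Correlation Detection and a Dimension-Free Monogamy of Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monogamy bounds limit the number of receivers with which a quantum system can be entangled. In trace norm, the standard bounds depend on a dimension. We show that the dimension can be replaced by the R\'enyi mutual information. For any state of finite-dimensional systems $A,B_1,\dots,B_m$, the mean squared trace-norm distance of the marginals on $AB_j$ from the separable states is at most $160$ times the probability of detecting, at significance level $1/m$, that $A$ is correlated with the receivers as a whole. The mean distance therefore vanishes when $\log m$ exceeds the sandwiched R\'enyi mutual information of a fixed order $s>1$ by a diverging margin. In the worst case the inequality is tight up to the constant, and the threshold $\log m$ is sharp. Consequences include a dimension-free no-cloning bound in terms of the entanglement-assisted capacity, and a de Finetti theorem for $n$ exchangeable systems of arbitrary finite dimension, each sharing $o(\log n)$ mutual information with the rest. We also show that the relative entropy of entanglement cannot play the same role. For every $m$, there are states with at most one bit of it between $A$ and all receivers together, and almost one bit between $A$ and each single receiver.
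\end{abstract}

\maketitle

\section{Introduction}

A quantum system $A$ cannot be substantially entangled with each of many receivers $B_1,\dots,B_m$. This fact underlies quantum de Finetti theorems~\cite{ckmr}, the equivalence of asymptotic cloning and state estimation~\cite{baeacin,chiribella}, and the emergence of classical records in an environment~\cite{bph}. To apply it, one has to know how many receivers count as many. We measure entanglement by
\begin{align}
  \delta(\rho_{AB}) := \min_{\sigma_{AB}\ \textrm{separable}} \|\rho_{AB}-\sigma_{AB}\|_1 \,,
\end{align}
which is small precisely when no measurement distinguishes the state well from some separable state. The usual bounds on the average of $\delta(\rho_{AB_j})$ grow with the dimension of $A$ or of the receivers. Some dependence on the state is unavoidable, since in the antisymmetric state of $d$ systems of dimension $d$ every pair has $\delta\geq1$. Our question is which property of the state sets the scale.

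The answer is given by the \emph{correlation detection} problem of Hayashi and Tomamichel~\cite{ht}, applied to a single copy of the joint state of $A$ and $B^m=B_1\dots B_m$:
\begin{description}[itemsep=0mm]
  \item[null hypothesis] The systems are in the state $\rho_{AB^m}$.
  \item[alternative hypothesis] They are in a state $\rho_A\otimes\beta$, where $\beta$ is an unknown state of $B^m$.
\end{description}
Let $\hat p(\mu)$ be the largest probability with which a test accepts the null hypothesis, given that it accepts each alternative with probability at most $\mu$.

\paragraph*{Main Results.}
We prove that every state of finite-dimensional systems satisfies
\begin{align}
  \frac1m\sum_{j=1}^m \delta(\rho_{AB_j})^2 \;\leq\; 160\;\hat p\Big(\frac1m\Big) . \label{eq:intro}
\end{align}
No symmetry is assumed, and the receivers may be arbitrarily entangled with each other. The separable approximations all come from one measurement on $B^m$, followed by local preparations.

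The right-hand side is controlled by the mutual information $I$ and by the sandwiched R\'enyi mutual information $\widetilde I_s$. For $m\geq2$ and $s>1$, we obtain
\begin{align}
  \frac1m\sum_{j} \delta(\rho_{AB_j})^2 \leq 160\,\min\bigg\{ \frac{I(A\!:\!B^m)+\log 2}{\log m},\ \exp\Big(-\frac{s-1}{s}\big(\log m-\widetilde I_s(A\!:\!B^m)\big)\Big) \bigg\}.
\end{align}
For the Petz R\'enyi mutual information of order two, the number of receivers drops out:
\begin{align}
  \sum_{j=1}^m \delta(\rho_{AB_j})^2 \;\leq\; 128\,\Big(\exp I_2(A\!:\!B^m)-1\Big). \label{eq:intro2}
\end{align}
So at most $128\exp(I_2)/\eps^2$ receivers can be $\eps$-far from separable with $A$. The local entropies may be arbitrarily large here, so these bounds cannot be had by truncating to a small subspace. We give states for which~\eqref{eq:intro} and~\eqref{eq:intro2} are tight up to the constants.

One might expect the \emph{entanglement} between $A$ and $B^m$ to be the relevant quantity, rather than their total correlation. Our second main result shows that this fails completely for the relative entropy of entanglement $E_R$. For all integers $r\geq 2$ and $m\geq1$ and every $\eps>0$, we construct a state with
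\begin{align}
  E_R(A\!:\!B^m)\leq\log r \qquad\textrm{and}\qquad E_R(A\!:\!B_j)\geq\log r-\eps\quad\textrm{for all } j \,.
\end{align}
The same state has $\delta(\rho_{AB_j})\geq 2(1-1/r)-\eps$ for all $j$.

The proof of~\eqref{eq:intro} rests on an estimation theorem. For each state of $B^m$ there is a single measurement that estimates \emph{every} additive observable $Y_1+\dots+Y_m$ with mean squared error at most $32\sum_j\Var(Y_j)$.

\paragraph*{Related Work.}
For qubits, monogamy is quantified by the inequalities of~\cite{ckw,osborne}. Trace-norm bounds in terms of the dimension of the receivers appear in~\cite{ckmr,chiribella,nop}; see~\cite{jwx,ye} for recent progress. Bounds in terms of the dimension of $A$ alone are due to Brand\~ao, Piani and Horodecki~\cite{bph} and to Qi and Ranard~\cite{qiranard}. In~\cite{knott}, an energy constraint takes the place of this dimension. Mutual information is known to control monogamy in \emph{restricted} norms, such as the one-way LOCC norm~\cite{bcy,bh} (see also~\cite{locc}), but passing from those norms to the trace norm costs a dimension factor. Dimension-free results are also known in Hilbert--Schmidt norm for bosonic states~\cite{jwx} and for inputs promised to be unentangled across a cut~\cite{jw}. We are not aware of an earlier trace-norm monogamy bound that depends only on $m$ and on the mutual information between $A$ and the receivers.

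Lancien \emph{et al.}~\cite{lancien} showed that $E_R$ obeys no nontrivial dimension-independent monogamy relation, using random states whose entanglement grows with the dimension. In our examples the total entanglement stays bounded while the number of receivers is arbitrary.

Several ideas are borrowed. The testing problem and its generalized R\'enyi mutual information are from~\cite{ht}. Rounding a vector to the product vector of largest overlap, as in Lemma~\ref{lm:round}, is the argmax rounding of Jeronimo, Wu and Xu~\cite{jwx}. Antisymmetric states are the standard obstruction to dimension-free bounds~\cite{ckmr,lancien}. Sum-of-squares lower bounds were turned into extendible entangled states in~\cite{hnw}.

\paragraph*{Outline.}
Section~\ref{sc:pre} fixes notation, and Section~\ref{sc:est} proves the estimation theorem. Section~\ref{sc:prob} defines the testing problem. The monogamy bound and its optimality are established in Section~\ref{sc:main}, and Section~\ref{sc:app} draws some consequences. The construction for the relative entropy of entanglement, in Section~\ref{sc:poly}, does not depend on Sections~\ref{sc:est}--\ref{sc:app}.

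\section{Notation and Preliminaries}
\label{sc:pre}

All systems are finite-dimensional, logarithms are natural, and inverses are taken on the support. We write $\cS(A)$ for the states of $A$, $|A|$ for its dimension and $\pi_A$ for its maximally mixed state. The systems in $B^m=B_1\dots B_m$ need not have equal dimensions. For a unit vector $v$ we put $[v]=|v\rangle\langle v|$. For Hermitian $K$, we denote by $K_+$ its positive part and by $\{K\leq t\}$ its spectral projector for $(-\infty,t]$. Identity operators and identity channels are usually left implicit.

\subsection{R\'enyi Mutual Information}

For states $\rho,\sigma$ and $s>1$, we use
\begin{align}
  D_2(\rho\|\sigma) := \log\tr[\rho^2\sigma^{-1}], \qquad
  \widetilde D_s(\rho\|\sigma) := \frac1{s-1}\log\tr\Big[\big(\sigma^{\frac{1-s}{2s}}\rho\,\sigma^{\frac{1-s}{2s}}\big)^s\Big].
\end{align}
Both are $+\infty$ unless the support of $\sigma$ contains that of $\rho$. The sandwiched divergence $\widetilde D_s$~\cite{lennert,wwy} satisfies the data-processing inequality~\cite{beigi,frank}. It increases with $s$ from the relative entropy $\widetilde D_1=D$ to $\widetilde D_\infty(\rho\|\sigma)=\log\min\{\lambda:\rho\leq\lambda\sigma\}$. Following~\cite{ht}, for $\tau_A\in\cS(A)$ we set
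\begin{align}
  I_2(\rho_{AB}\|\tau_A) := \min_{\beta\in\cS(B)} D_2(\rho_{AB}\|\tau_A\otimes\beta), \qquad
  \widetilde I_s(\rho_{AB}\|\tau_A) := \min_{\beta\in\cS(B)} \widetilde D_s(\rho_{AB}\|\tau_A\otimes\beta).
\end{align}
The choice $\tau_A=\rho_A$ gives $I_2(A\!:\!B)$, $\widetilde I_s(A\!:\!B)$ and $I(A\!:\!B)=\widetilde I_1(A\!:\!B)$.

We need the following form of a lemma of Datta and Renner~\cite{datta}.

\begin{lemma}\label{lm:smooth}
For states $\rho,\sigma$ and $\lambda\geq0$, there is an operator $0\leq\rho'\leq\lambda\sigma$ with $\tr[\rho']\leq1$ and $\|\rho-\rho'\|_1^2\leq 8\tr(\rho-\lambda\sigma)_+$.
\end{lemma}

\subsection{Separable States}

A state of several parties is \emph{fully separable} if it is a mixture of products of states of the individual parties. For two parties we say \emph{separable}, and $E_R(A\!:\!B)$ is the minimum of $D(\rho_{AB}\|\sigma_{AB})$ over separable $\sigma_{AB}$. Any amount of entanglement becomes clearly visible on many copies (cf.~\cite{piani,bhlp}).

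\begin{lemma}\label{lm:amplify}
Let $\omega$ be a state of four parties that is not fully separable, and let $\gamma>0$. For all large enough $L$ there is an operator $0\leq X\leq1$ such that $\tr[X\omega^{\otimes L}]\geq1-\gamma$ and $\tr[X\sigma]\leq\gamma$ for every state $\sigma$ that is a product across the four parties, each party holding its $L$ systems.
\end{lemma}

Both lemmas are standard. Their proofs are recalled in Appendix~\ref{app:std}.

\section{Joint Estimation of Additive Observables}
\label{sc:est}

Let $\beta\in\cS(B^m)$ have marginals $\beta_1,\dots,\beta_m$. An \emph{estimator} for $\beta$ consists of a positive operator-valued measure (POVM) $\{M_x\}_x$ on $B^m$ with finitely many outcomes, together with states $b_j^x\in\cS(B_j)$, such that $\sum_x\tr[\beta M_x]\,b_j^x=\beta_j$ for all $j$. It defines measure-and-prepare channels from $B^m$ to $B_j$,
\begin{align}
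  \cE_j(\,\cdot\,) := \sum_x\tr[M_x\,\cdot\,]\;b_j^x\,, \qquad\textrm{which satisfy}\qquad \cE_j(\beta)=\beta_j \,. \label{eq:channels}
\end{align}

\begin{theorem}\label{th:est}
Every $\beta\in\cS(B^m)$ has an estimator with the following property. For all Hermitian operators $Y_j$ on $B_j$, the observable $Y=\sum_jY_j$ and its estimate $y(x)=\sum_j\tr[Y_jb_j^x]$ satisfy
\begin{align}
  \sum_x\tr\Big[\beta\,\big(Y-y(x)\big)M_x\big(Y-y(x)\big)\Big] \;\leq\; 32\sum_j\Var_{\beta_j}(Y_j)\,, \label{eq:est}
\end{align}
where $\Var_{\beta_j}(Y_j)=\tr[\beta_jY_j^2]-\tr[\beta_jY_j]^2$.
\end{theorem}

The left-hand side is Ozawa's mean squared error~\cite{ozawa}. For bounded $Y_j$ it is thus of order $m$, although the variance of $Y$ can be of order $m^2$. Unlike the commuting approximations to macroscopic observables in~\cite{ogata}, the estimator depends on the state. In exchange, neither the local dimension nor the number of observables enters the bound.

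\subsection{Rounding for Three Parties}

If three parties hold observables that nearly agree, then a fully separable state with the same single-party marginals does almost as well.

\begin{lemma}\label{lm:round}
Let $\psi\in\cS(P_1P_2P_3)$, and let $Z_i^c$ be Hermitian operators on $P_c$, where $c\in\{1,2,3\}$ and $i$ ranges over a finite set. For a product $u=u_1\otimes u_2\otimes u_3$ of unit vectors, put
\begin{align}
  z_i(u):=\frac13\sum_c\langle u_c|Z_i^c|u_c\rangle \qquad\textrm{and}\qquad g(u):=\sum_{i,c}\big\|(Z_i^c-z_i(u))\,u_c\big\|^2 .
\end{align}
Then there is a finite ensemble $\{p_x,u^x\}_x$ of such vectors with $\sum_xp_x[u_c^x]=\psi_{P_c}$ for each $c$, and
\begin{align}
  \sum_xp_x\,g(u^x)\leq\tr[\psi H], \qquad\textrm{where}\quad H:=\sum_i\sum_{c<c'}\big(Z_i^c-Z_i^{c'}\big)^2 .
\end{align}
\end{lemma}

\begin{proof}
The convex hull of the tuples $([u_1],[u_2],[u_3],g(u))$ is compact. By the minimax theorem~\cite{sion}, the least value of $\sum_xp_xg(u^x)$ among ensembles with the required marginals is
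\begin{align}
  \sup_K\,\min_u\,\big\{g(u)+\langle u|K|u\rangle-\tr[\psi K]\big\},
\end{align}
where $K$ runs over sums of Hermitian single-party operators. Fix $K$, and let $\phi$ be an eigenvector of $H+K$ for its lowest eigenvalue $E$. Since $E\leq\tr[\psi(H+K)]$, it suffices to find $u$ with $g(u)+\langle u|K|u\rangle\leq E$.

Let $u$ maximize $|\langle\phi|u\rangle|$ among products of unit vectors, and rescale $\phi$ so that $\langle\phi|u\rangle=1$. For vectors $v_c\perp u_c$ and real $t$, maximality gives
\begin{align}
  \re\Big\langle\phi\,\Big|\bigotimes_c(u_c+tv_c)\Big\rangle\leq\prod_c\big(1+t^2\|v_c\|^2\big)^{1/2},
\end{align}
with equality at $t=0$. The terms linear in $t$ vanish for all choices of the $v_c$. So $\phi$ is orthogonal to every vector obtained from $u$ by replacing one $u_c$ with some $v_c\perp u_c$, and therefore
\begin{align}
  \langle\phi|K'|u\rangle=\langle u|K'|u\rangle \label{eq:first}
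\end{align}
for every sum $K'$ of single-party operators. Now put $z_i^c=\langle u_c|Z_i^c|u_c\rangle$ and $T_i^c=Z_i^c-z_i^c$. With $v_c=T_i^cu_c$, the terms quadratic in $t$ give, for each $i$,
\begin{align}
  2\re\sum_{c<c'}\langle\phi|T_i^cT_i^{c'}|u\rangle\leq\sum_c\|T_i^cu_c\|^2 . \label{eq:second}
\end{align}

We can write $H+K=K'-2\sum_i\sum_{c<c'}T_i^cT_i^{c'}$, where $K'$ is a sum of single-party operators and $\langle u|K'|u\rangle=\langle u|H+K|u\rangle$. Hence,~\eqref{eq:first} and~\eqref{eq:second} yield
\begin{align}
  E=\re\langle\phi|H+K|u\rangle\geq\langle u|H+K|u\rangle-\sum_{i,c}\|T_i^cu_c\|^2 .
\end{align}
Finally, $\sum_{c<c'}(z_i^c-z_i^{c'})^2=3\sum_c(z_i^c-z_i(u))^2$, so that
\begin{align}
  \langle u|H|u\rangle-\sum_{i,c}\|T_i^cu_c\|^2=\sum_{i,c}\Big(\|T_i^cu_c\|^2+3\big(z_i^c-z_i(u)\big)^2\Big)\geq g(u).
\end{align}
Together, the last two displays give $E\geq g(u)+\langle u|K|u\rangle$.
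\end{proof}

\subsection{Construction of the Estimator}

\begin{proof}[Proof of Theorem~\ref{th:est}]
Adding constants to the $Y_j$ changes neither side of~\eqref{eq:est}. We may thus work in the real vector space $\mathcal V$ of tuples $(Y_j)_j$ with $\tr[\beta_jY_j]=0$.

We first fix finitely many tuples $(Y_{ij})_j\in\mathcal V$, indexed by $i$, and find an estimator for which~\eqref{eq:est} holds after summing over $i$. Put $Y^{(i)}=\sum_jY_{ij}$ and $V=\sum_{i,j}\tr[\beta_jY_{ij}^2]$. Let $\psi$ be a vector on $B^mR$ that purifies $\beta$.

Assign each $j$ independently and uniformly to one of three sets $S_1,S_2,S_3$. Party $P_c$ receives the systems $B_j$ with $j\in S_c$, and $P_1$ also receives $R$. Define $Z_i^c=3\sum_{j\in S_c}Y_{ij}$. For $c\neq c'$, both $Z_i^c-Z_i^{c'}$ and $Z_i^1-Y^{(i)}$ have the form $\sum_j\xi_jY_{ij}$ with independent centered coefficients $\xi_j$, of variance $6$ and $2$, respectively. Averaging over the assignment, we get
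\begin{align}
  \Exp\,\langle\psi|H|\psi\rangle=18V \qquad\textrm{and}\qquad \Exp\sum_i\big\|(Z_i^1-Y^{(i)})\psi\big\|^2=2V. \label{eq:colour}
\end{align}

For each assignment, take the ensemble $\{p_x,u^x\}_x$ of Lemma~\ref{lm:round}. Because $\psi$ is pure, every decomposition of its marginal on $P_1$ is produced by a measurement on $P_2P_3$~\cite{hjw}. That is, there is a POVM $\{M_x\}_x$ on $P_2P_3$ with
\begin{align}
  \tr_{P_2P_3}\big[M_x[\psi]\big]=p_x[u_1^x] \,.
\end{align}
This POVM does not act on $R$. For $j\in S_c$, let $b_j^x$ be the marginal of $u_c^x$ on $B_j$. We obtain an estimator for $\beta$, and its estimate of $Y^{(i)}$ is exactly $z_i(u^x)$. Since $M_x$ commutes with $Z_i^1$,
\begin{align}
  \sum_{i,x}\big\|M_x^{1/2}\big(Z_i^1-z_i(u^x)\big)\psi\big\|^2=\sum_{i,x}p_x\big\|\big(Z_i^1-z_i(u^x)\big)u_1^x\big\|^2\leq\langle\psi|H|\psi\rangle \,.
\end{align}
The triangle inequality, $\sum_xM_x=1$ and~\eqref{eq:colour} now give
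\begin{align}
  \Exp\sum_{i,x}\big\|M_x^{1/2}\big(Y^{(i)}-z_i(u^x)\big)\psi\big\|^2\leq\big(\sqrt{18V}+\sqrt{2V}\big)^2=32V. \label{eq:summed}
\end{align}
A random choice among estimators is again an estimator, so this is the summed bound.

It remains to treat all tuples at once. The left-hand side of~\eqref{eq:est} is a quadratic form $q$ on $\mathcal V$, and the set $\mathcal Q$ of forms arising from estimators is convex and compact. To see this, let $\hat M$ and $b=(b_j)_j$ range over all states. The triples consisting of $\hat M$, the operators $\tr[\beta\hat M]b_j$, and the form $\tr[\beta(Y-y)\hat M(Y-y)]$ make up a compact subset of a finite-dimensional space. We get $\mathcal Q$ by taking its convex hull, scaling by $|B^m|$, requiring the first two entries to be $1$ and $(\beta_j)_j$, and projecting onto the third.

Let $q_0$ be the form on the right-hand side of~\eqref{eq:est}, and identify forms with symmetric matrices. Every real positive semi-definite matrix $W$ on $\mathcal V$ is a finite sum of outer products of tuples with themselves. So~\eqref{eq:summed} says that $\min_{q\in\mathcal Q}\tr[(q-q_0)W]\leq0$ for every such $W$. By the minimax theorem, a single $q\in\mathcal Q$ achieves this for all $W$ of unit trace, which means $q\leq q_0$.
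\end{proof}

We will use the theorem in terms of the adjoint channels $\cE_j^\dagger$.

\begin{corollary}\label{cor:est}
For the estimator of Theorem~\ref{th:est} and arbitrary operators $Y_j$ on $B_j$, the operator $O=\sum_j\big(Y_j-\cE_j^\dagger(Y_j)\big)$ satisfies
\begin{align}
  \tr\big[\beta(OO^\dagger+O^\dagger O)\big]\leq32\sum_j\tr\big[\beta_j(Y_jY_j^\dagger+Y_j^\dagger Y_j)\big].
\end{align}
\end{corollary}

\begin{proof}
For Hermitian $Y_j$ we have $O=\sum_xM_x(Y-y(x))$. The row $(M_x^{1/2})_x$ is a contraction, so $\tr[\beta O^2]$ is at most the left-hand side of~\eqref{eq:est}. In general, split $Y_j=Y_j'+\mathrm{i}Y_j''$ into Hermitian parts. Then $O=O'+\mathrm{i}O''$ accordingly, and $OO^\dagger+O^\dagger O=2(O'^2+O''^2)$, with the same identity for $Y_j$.
\end{proof}

\section{Problem Definition and Operational Quantities}
\label{sc:prob}

Let $\rho,\sigma\in\cS(AB)$, $\tau_A\in\cS(A)$ and $\mu\in(0,1]$. The \emph{detection probabilities} at significance level $\mu$, against a simple and a composite alternative, are
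\begin{align}
  \hat p(\mu;\rho\|\sigma) &:= \max_{0\leq Q\leq1}\big\{\tr[Q\rho] : \tr[Q\sigma]\leq\mu\big\}, \\
  \hat p(\mu;\rho\|\tau_A) &:= \max_{0\leq Q\leq1}\big\{\tr[Q\rho] : \tr[Q(\tau_A\otimes\beta)]\leq\mu\ \textrm{ for all }\beta\in\cS(B)\big\}.
\end{align}
The second is $1-\hat\alpha(\mu;\rho\|\tau_A)$ in the notation of~\cite{ht}. For $\tau_A=\rho_A$ it is the quantity $\hat p(\mu)$ of the introduction.

\begin{lemma}\label{lm:dual}
We have
\begin{align}
  \hat p(\mu;\rho\|\sigma)=\min_{\lambda\geq0}\big\{\lambda\mu+\tr(\rho-\lambda\sigma)_+\big\}, \qquad
  \hat p(\mu;\rho\|\tau_A)=\min_{\beta\in\cS(B)}\hat p(\mu;\rho\|\tau_A\otimes\beta). \label{eq:dual}
\end{align}
Moreover, for $\mu<1$ and $s>1$,
\begin{align}
  \hat p(\mu;\rho\|\sigma)\leq\min\bigg\{\frac{D(\rho\|\sigma)+\log2}{\log(1/\mu)},\ \Big(\mu\exp\widetilde D_s(\rho\|\sigma)\Big)^{\frac{s-1}{s}}\bigg\}. \label{eq:converse}
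\end{align}
\end{lemma}

\begin{proof}
Both maximizations are semi-definite programs for which $Q=\mu/2$ is strictly feasible. Lagrange duality gives the first identity. The composite constraint reads $\tr_A[\tau_AQ]\leq\mu$, so the dual program minimizes $\mu\tr[Z]+\tr(\rho-\tau_A\otimes Z)_+$ over $Z\geq0$. Writing $Z=\lambda\beta$ gives the second identity.

Suppose a test accepts $\rho$ with probability $p$ and $\sigma$ with probability at most $\mu$. Data processing yields $D(\rho\|\sigma)\geq p\log(1/\mu)-\log2$ and $\exp((s-1)\widetilde D_s(\rho\|\sigma))\geq p^s\mu^{1-s}$. This is~\eqref{eq:converse}.
\end{proof}

\section{Monogamy Bound}
\label{sc:main}

Our first main result says that the estimator for a state of the receivers also preserves their correlations with any outside system, unless those correlations are strong enough to be detected at level $1/m$.

\begin{theorem}\label{th:main}
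Let $\beta\in\cS(B^m)$, and let $\cE_1,\dots,\cE_m$ be the channels~\eqref{eq:channels} of the estimator in Theorem~\ref{th:est}. Then, for every system $A$ and all $\rho\in\cS(AB^m)$ and $\tau_A\in\cS(A)$,
\begin{align}
  \frac1m\sum_j\big\|\rho_{AB_j}-\cE_j(\rho)\big\|_1^2 &\leq160\;\hat p\Big(\frac1m;\rho\,\Big\|\,\tau_A\otimes\beta\Big), \label{eq:main1}\\
  \sum_j\big\|\rho_{AB_j}-\cE_j(\rho)\big\|_1^2 &\leq128\,\Big(\exp D_2(\rho\|\tau_A\otimes\beta)-1\Big). \label{eq:main2}
\end{align}
\end{theorem}

The states $\cE_j(\rho)$ are separable. Optimizing over $\beta$ with Lemma~\ref{lm:dual} therefore gives the bounds announced in the introduction.

\begin{corollary}\label{cor:main}
For all $\rho\in\cS(AB^m)$ and $\tau_A\in\cS(A)$,
\begin{align}
  \frac1m\sum_j\delta(\rho_{AB_j})^2\leq160\;\hat p\Big(\frac1m;\rho\,\Big\|\,\tau_A\Big), \qquad
  \sum_j\delta(\rho_{AB_j})^2\leq128\,\Big(\exp I_2(\rho\|\tau_A)-1\Big).
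\end{align}
In particular, for $m\geq2$ and $s>1$,
\begin{align}
  \frac1m\sum_j\delta(\rho_{AB_j})^2\leq160\,\min\bigg\{\frac{I(A\!:\!B^m)+\log2}{\log m},\ \bigg(\frac{\exp\widetilde I_s(A\!:\!B^m)}{m}\bigg)^{\frac{s-1}{s}}\bigg\}. \label{eq:main3}
\end{align}
\end{corollary}

Since $\rho\leq|A|^2\,\pi_A\otimes\rho_{B^m}$, a special case is $\sum_j\delta(\rho_{AB_j})^2\leq128(|A|^2-1)$.

As another example, let an arbitrary channel distribute the $B$ systems of $\omega_{AB}^{\otimes n}$ among $m\geq\exp(nR)$ receivers, with $R>0$. By~\eqref{eq:main3} and data processing, the output satisfies
\begin{align}
  \frac1m\sum_j\delta(\rho_{A^nB_j})^2\leq160\exp\bigg(-n\,\sup_{s>1}\Big\{\frac{s-1}{s}\big(R-\widetilde I_s(A\!:\!B)_\omega\big)\Big\}\bigg).
\end{align}
The supremum is the expression found in~\cite{ht} for the strong converse exponent of correlation detection, and it is positive for $R>I(A\!:\!B)_\omega$.

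These bounds cannot be tight for every state, as classical correlations contribute only to their right-hand sides. They are optimal in the worst case, in the sense of Proposition~\ref{pr:opt} below.

\subsection{Proof of Achievability}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $\sigma=\tau_A\otimes\beta$ and $\Delta_j(\eta)=\eta_{AB_j}-\cE_j(\eta)$. We first show that every Hermitian $\eta$ supported within the support of $\sigma$ satisfies
\begin{align}
  \sum_j\|\Delta_j(\eta)\|_1^2\leq128\,\tr[\eta^2\sigma^{-1}]. \label{eq:linear}
\end{align}
Put $w_j=\|\Delta_j(\eta)\|_1$, and choose Hermitian $X_j$ on $AB_j$ with $\|X_j\|_\infty\leq w_j$ and $\tr[X_j\Delta_j(\eta)]=w_j^2$. The operator $O=\sum_j(X_j-\cE_j^\dagger(X_j))$ then satisfies $\tr[\eta O]=\sum_jw_j^2$.

Fix eigenbases of $\tau_A$ and $\beta$, with eigenvalues $t_a$ and $e_k$. The eigenvalues of $\sigma$ are $s_u=t_ae_k$ for $u=(a,k)$. By the Cauchy--Schwarz inequality, summing over indices with $s_u,s_v>0$,
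\begin{align}
  \Big(\sum_jw_j^2\Big)^2\leq\bigg(\sum_{u,v}\frac{|\eta_{uv}|^2}{\min\{s_u,s_v\}}\bigg)\bigg(\sum_{u,v}\min\{s_u,s_v\}\,|O_{uv}|^2\bigg). \label{eq:cs}
\end{align}
The first factor is at most $\sum_{u,v}|\eta_{uv}|^2(s_u^{-1}+s_v^{-1})=2\tr[\eta^2\sigma^{-1}]$. For the second factor we use
\begin{align}
  \min\{t_ae_k,\,t_{a'}e_l\}\leq\min\{t_a,t_{a'}\}\,(e_k+e_l).
\end{align}
The block $O_{aa'}=\langle a|O|a'\rangle$ has the form considered in Corollary~\ref{cor:est}, with $Y_j$ equal to $X_{j,aa'}=\langle a|X_j|a'\rangle$. The second factor is therefore at most
\begin{align}
  &\sum_{a,a'}\min\{t_a,t_{a'}\}\,\tr\big[\beta\big(O_{aa'}O_{aa'}^\dagger+O_{aa'}^\dagger O_{aa'}\big)\big] \nonumber\\
  &\qquad\leq32\sum_j\sum_{a,a'}\tr\big[\beta_j\big(t_a\,X_{j,aa'}X_{j,aa'}^\dagger+t_{a'}\,X_{j,aa'}^\dagger X_{j,aa'}\big)\big] \\
  &\qquad=64\sum_j\tr\big[(\tau_A\otimes\beta_j)X_j^2\big]\;\leq\;64\sum_jw_j^2 \,.
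\end{align}
Inserting both bounds into~\eqref{eq:cs} proves~\eqref{eq:linear}.

By~\eqref{eq:channels} we have $\Delta_j(\sigma)=0$. If $D_2(\rho\|\sigma)$ is finite, the choice $\eta=\rho-\sigma$ gives~\eqref{eq:main2}. Otherwise~\eqref{eq:main2} is trivial.

For~\eqref{eq:main1}, fix $\lambda\geq0$, put $\eps=\tr(\rho-\lambda\sigma)_+$, and take $\rho'$ from Lemma~\ref{lm:smooth}. Since $\rho'\leq\lambda\sigma$, we have $\rho'^{1/2}\sigma^{-1}\rho'^{1/2}\leq\lambda$ and hence $\tr[\rho'^2\sigma^{-1}]\leq\lambda$. As $\Delta_j$ is a difference of two channels, we also have $\|\Delta_j(\rho-\rho')\|_1^2\leq4\|\rho-\rho'\|_1^2\leq32\eps$. The triangle inequality and~\eqref{eq:linear} for $\eta=\rho'$ yield
\begin{align}
  \frac1m\sum_j\|\Delta_j(\rho)\|_1^2\leq\bigg(\sqrt{\frac{128\lambda}{m}}+\sqrt{32\eps}\bigg)^2\leq160\Big(\frac{\lambda}{m}+\eps\Big).
\end{align}
Minimizing over $\lambda$ and using~\eqref{eq:dual} gives~\eqref{eq:main1}.
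\end{proof}

\subsection{Proof of Optimality}

\begin{proposition}\label{pr:opt}
Let $m,N\geq1$ be integers. There are states of $A,B_1,\dots,B_m$, each of dimension $d$, such that as $d\to\infty$,
\begin{align}
  \delta(\rho_{AB_j})\geq\frac1N-o(1)\quad\textrm{for all } j, \qquad\textrm{and}\qquad \exp I_2(A\!:\!B^m)-1\leq\frac{m}{N^2}+o(1).
\end{align}
If $N^4\leq m$, then $\hat p(1/m;\rho\|\rho_A)\leq4/N^2+o(1)$. If $N=1$, then $\delta(\rho_{AB_j})\geq1$ and $\widetilde I_s(A\!:\!B^m)\leq\log(m+1)+o(1)$ for all $s\in[1,\infty]$.
\end{proposition}

Thus the constants $160$ and $128$ in Corollary~\ref{cor:main} cannot be lowered below $1/4$ and $1$, even for small $\delta$. The last statement shows that the threshold $\log m$ is sharp.

\begin{proof}
Let $U_\kappa$ permute tensor factors according to $\kappa\in S_n$, and let $|\kappa|$ be $n$ minus the number of cycles of $\kappa$. On $(\mathbb C^d)^{\otimes n}$, define
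\begin{align}
  R_n:=\sum_{\kappa\in S_n}(-1/N)^{|\kappa|}\,U_\kappa \,.
\end{align}
Up to a positive factor, $R_n$ is the partial trace of the antisymmetric projector on $(\mathbb C^d\otimes\mathbb C^N)^{\otimes n}$ over the factors $\mathbb C^N$. So $R_n\geq0$. For $d>m$, let $\rho$ be the normalization of $R_{m+1}$. Then $\rho_A=\pi_A$, and $\tr[\rho\,U_\kappa]\to(-1/N)^{|\kappa|}$ as $d\to\infty$. The swap $F_j$ of $A$ and $B_j$ has nonnegative expectation on separable states. Hence $\delta(\rho_{AB_j})\geq-\tr[\rho F_j]\to1/N$.

Put $J=\sum_jF_j$. Splitting $S_{m+1}$ into cosets of $S_m$ gives $R_{m+1}=R_m(1-J/N)$, where the two factors commute. Therefore,
\begin{align}
  \rho=\sigma\Lambda, \qquad\textrm{with}\qquad \sigma=\pi_A\otimes\rho_{B^m} \quad\textrm{and}\quad \Lambda=\frac{1-J/N}{1-m/(dN)} \,.
\end{align}
In the limit, $\tr[\rho J]=-m/N$ and $\tr[\rho J^2]=m+m(m-1)/N^2$. So in the state $\rho$, the operator $\Lambda$ has limiting mean $1+m/N^2$ and limiting variance at most $m/N^2$. Its mean equals $\exp D_2(\rho\|\sigma)$, which gives the bound on $I_2$.

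For $\lambda=1+2m/N^2$, Chebyshev's inequality gives $\tr(\rho-\lambda\sigma)_+\leq\tr[\rho\{\Lambda>\lambda\}]\leq N^2/m+o(1)$. By~\eqref{eq:dual}, the detection probability is at most $1/m+2/N^2+N^2/m+o(1)$. This is at most $4/N^2+o(1)$ if $N^4\leq m$.

Finally, if $N=1$, then $F_j=-1$ on the support of $\rho$. Thus $\delta(\rho_{AB_j})\geq1$ and $\rho\leq\frac{m+1}{1-m/d}\,\sigma$.
\end{proof}

\section{Cloning, Exchangeability and Conditional Independence}
\label{sc:app}

The channels in Theorem~\ref{th:main} depend on $\beta$ alone, so the theorem applies uniformly over the inputs of a broadcast channel. For a channel $\cN$ from $A'$ to $B^m$ and $s\geq1$, let
\begin{align}
  \widetilde I_s(\cN):=\min_{\beta\in\cS(B^m)}\,\sup_{\psi_{AA'}}\,\widetilde D_s\big(\cN(\psi_{AA'})\,\big\|\,\psi_A\otimes\beta\big). \label{eq:radius}
\end{align}
For $s=1$ this is the entanglement-assisted capacity $C_E(\cN)$~\cite{bsst,cmw}.

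\begin{corollary}
Let $\cN$ be a channel to $m\geq2$ receivers whose single-receiver marginals all equal $\mathcal M$. Then, for every $s>1$,
\begin{align}
  \min_{\cE}\|\mathcal M-\cE\|_\diamond^2\leq160\,\min\bigg\{\frac{C_E(\cN)+\log2}{\log m},\ \bigg(\frac{\exp\widetilde I_s(\cN)}{m}\bigg)^{\frac{s-1}{s}}\bigg\},
\end{align}
where $\cE$ ranges over measure-and-prepare channels and $\|\cdot\|_\diamond$ is the diamond norm.
\end{corollary}

\begin{proof}
Let $\beta$ attain the minimum in~\eqref{eq:radius} for the relevant order, and put $\cE=\frac1m\sum_j\cE_j\circ\cN$. For each input $\psi_{AA'}$, apply convexity of $\|\cdot\|_1^2$, then~\eqref{eq:main1} with $\tau_A=\psi_A$, and then~\eqref{eq:converse}.
\end{proof}

In the de Finetti theorem, the local dimension can be replaced by the information that one system shares with the others.

\begin{corollary}
Let $\rho\in\cS(A_1\dots A_n)$ be permutation invariant, with $k$-system marginals $\rho_k$, and let $K=I(A_1\!:\!A_2\dots A_n)$. For all integers $1\leq k\leq t$ and $m\geq2$ with $t(m+1)\leq n$, there is a probability measure $\nu$ on $\cS(A_1)$ such that
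\begin{align}
  \Big\|\rho_k-\int\sigma^{\otimes k}\,\mathrm d\nu(\sigma)\Big\|_1\leq\frac{k^2}{t}+t\,\sqrt{\frac{160\,(tK+\log2)}{\log m}} \,.
\end{align}
Consequently, along any sequence of such states with $K=o(\log n)$, the distance of $\rho_k$ from the mixtures of i.i.d.\ states tends to zero for each fixed $k$, whatever the local dimensions.
\end{corollary}

By Proposition~\ref{pr:opt} with $N=1$, the condition cannot be weakened to $K=O(\log n)$.

\begin{proof}
Set aside $t-1$ disjoint groups of $m$ systems among $A_{t+1},\dots,A_n$. We measure one group at each of the stages $i=t,t-1,\dots,2$. Let $w$ denote the outcomes obtained before stage $i$. The conditional state $\rho^w$ of the unmeasured systems is permutation invariant.

Apply Theorem~\ref{th:main} and~\eqref{eq:converse} to $\rho^w$, with $A=A_1\dots A_{i-1}$, the next group as receivers, and the two marginals as $\tau_A$ and $\beta$. Choosing the best receiver, we get a measurement on this group and states $b^{wx}$ with
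\begin{align}
  \Big\|\rho_i^w-\sum_xp(x|w)\,\rho_{i-1}^{wx}\otimes b^{wx}\Big\|_1^2\leq\frac{160\,(I_w+\log2)}{\log m} \,,
\end{align}
where $I_w$ is the mutual information between $A$ and the group in $\rho^w$. By the chain rule and data processing, the average of $I_w$ is at most $I(A_1\dots A_{i-1}\!:\!A_i\dots A_n)\leq(i-1)K$.

Summing over the stages and using concavity of the square root, we find that $\rho_t$ is within $t\sqrt{160(tK+\log2)/\log m}$ of a fully separable state. Finally, select $k$ of the $t$ systems at random, in random order. This maps $\rho_t$ to $\rho_k$. It maps a product $b_1\otimes\dots\otimes b_t$ to within $k^2/t$ of $(\frac1t\sum_ib_i)^{\otimes k}$, because sampling with replacement repeats an index with probability at most $k^2/(2t)$.
\end{proof}

Lastly, the method of Li and Winter~\cite{liwinter} turns Theorem~\ref{th:main} into a faithfulness bound for the conditional mutual information in which no dimension appears.

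\begin{corollary}
For every $\rho\in\cS(ABE)$ and every integer $m\geq2$,
\begin{align}
  \delta(\rho_{AB})\leq2m\sqrt{I(A\!:\!B|E)}+\sqrt{\frac{160\,(I(A\!:\!E)+\log2)}{\log m}} \,.
\end{align}
\end{corollary}

\begin{proof}
By the theorem of Fawzi and Renner~\cite{fawzi}, some channel $\mathcal R$ from $E$ to $BE$ satisfies $\|\mathcal R(\rho_{AE})-\rho_{ABE}\|_1\leq2\sqrt{I(A\!:\!B|E)}$. Apply it $m$ times to $\rho_{AE}$ and discard $E$. By induction, the resulting state $\omega_{AB^m}$ has $\|\omega_{AB_j}-\rho_{AB}\|_1\leq2j\sqrt{I(A\!:\!B|E)}$. By data processing, $I(A\!:\!B^m)_\omega\leq I(A\!:\!E)_\rho$. Now use~\eqref{eq:main3} for the best $j$.
\end{proof}

\section{Entanglement Cannot Replace Correlation}
\label{sc:poly}

By Corollary~\ref{cor:main}, if $\rho\leq r\sigma$ for a \emph{product} state $\sigma$ of $A$ and $B^m$, then the mean squared distance of the marginals from separability is $O(r/m)$. Our second main result is that no decay survives when $\sigma$ is only \emph{separable}.

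\begin{theorem}\label{th:poly}
Let $r\geq2$ and $m\geq1$ be integers, and let $\eps>0$. There is a state $\rho_{AB^m}$, invariant under permutations of the receivers, such that $\rho\leq r\sigma$ for a state $\sigma$ that is separable between $A$ and $B^m$, while for all $j$,
\begin{align}
  E_R(A\!:\!B_j)\geq\log r-\eps \qquad\textrm{and}\qquad \delta(\rho_{AB_j})\geq2\Big(1-\frac1r\Big)-\eps \,.
\end{align}
\end{theorem}

The inequality $\rho\leq r\sigma$ implies $E_R(A\!:\!B^m)\leq\log r$ and $\delta(\rho_{AB^m})\leq2(1-1/r)$. So by either measure, each receiver alone is almost as entangled with $A$ as all of them together.

The state is a mixture of tensor powers with \emph{signed} weights. Each factor is a superposition of $r$ branches. The vector in any one branch can be treated as an ordinary random vector, but those in two branches cannot be so treated together.

\subsection{A Signed Distribution}

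We use the following result of Grigoriev~\cite{grigoriev} and Laurent~\cite{laurent}.

\begin{proposition}\label{pr:knapsack}
Let $n\geq1$ and $\ell=2n+1$. There is a function $\nu:\{\pm1\}^\ell\to\mathbb R$ with $\sum_v\nu(v)=1$ and $\sum_v\nu(v)(v_1+\dots+v_\ell)^2=0$, such that $\sum_v\nu(v)|f(v)|^2\geq0$ for every polynomial $f$ of degree at most $n$.
\end{proposition}

For $g,h\in\{\pm1\}^\ell$, let $gh$ be their entrywise product, and let $|g\rangle=\ell^{-1/2}\sum_ag_a|a\rangle\in\mathbb C^\ell$. We give the pair $(g,h)$ the weight $2^{-\ell}\nu(gh)$. If either $g$ or $h$ is held fixed, these weights define a positive semi-definite form on polynomials of degree at most $n$ in the other.

\begin{lemma}\label{lm:omega}
For $n\geq2$, the operator $\omega=2^{-\ell}\sum_{g,h}\nu(gh)\,[g]\otimes[g]\otimes[h]\otimes[h]$ is a state of four parties that is not fully separable.
\end{lemma}

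\begin{proof}
The trace is one, and the sum over $h$ is positive semi-definite for each $g$. Suppose that $\omega$ is a mixture of product vectors $p\otimes p'\otimes q\otimes q'$. Each lies in the support of $\omega$, so $p\otimes p'$ lies in the span of the vectors $|g\rangle\otimes|g\rangle$. It is thus symmetric with constant diagonal. This forces $[p]=[p']=[g]$ for some sign vector $g$, and likewise $[q]=[q']=[h]$ for some $h$. As $\ell$ is odd, $\langle g|h\rangle\neq0$, and so the swap of the first and third parties has positive expectation in $\omega$. But by the definition of $\omega$, this expectation is $\ell^{-2}\sum_v\nu(v)(v_1+\dots+v_\ell)^2=0$.
\end{proof}

\subsection{Construction of the State}

Let $\eta\in(0,1/4)$. We choose the parameters in the following order. Take $k\geq4$ and then $\gamma>0$ such that
\begin{align}
  \frac1{\sqrt k}+\frac rk+4k^4\gamma\leq\eta^2 . \label{eq:params}
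\end{align}
Put $n=mk+1$, and let $\ell$, $\nu$ and $\omega$ be as above. Finally, take $L$ and $X$ from Lemma~\ref{lm:amplify} for $\omega$ and $\gamma$.

Let $\theta=(g_l^{ij})$ be a collection of sign vectors in $\{\pm1\}^\ell$, one for each ordered pair $i\neq j$ in $\{1,\dots,r\}$ and each $l\in\{1,\dots,L\}$. Define
\begin{align}
  w(\theta):=\prod_{i<j}\prod_l2^{-\ell}\nu\big(g_l^{ij}g_l^{ji}\big), \qquad
  |\theta_i\rangle:=\bigotimes_{j\neq i}\bigotimes_l|g_l^{ij}\rangle, \qquad
  |\theta\rangle:=\frac1{\sqrt r}\sum_{i=1}^r|i\rangle\otimes|\theta_i\rangle .
\end{align}
We call a system carrying $|\theta\rangle$ a \emph{site}, and its first tensor factor the \emph{label}. Our state on $n$ sites is
\begin{align}
  \rho:=\sum_\theta w(\theta)\,[\theta]^{\otimes n}.
\end{align}
The first site is $A$, and each receiver holds $k$ of the others.

\subsection{Proof of Theorem~\ref{th:poly}}

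\begin{proof}
We begin with positivity. For each unordered pair $\{i,j\}$, select one of its two orders and hold the corresponding sign vectors fixed. The weights then define a tensor product of positive semi-definite forms, one for each remaining sign vector. The entries of $|\theta\rangle^{\otimes n}$ have degree at most $n$ in each sign vector. So the sum of $w(\theta)[\theta]^{\otimes n}$ over the remaining vectors is positive semi-definite, and the same holds with $n-1$ sites. Since $\sum_\theta w(\theta)=1$, it follows that $\rho$ is a state. It is supported on the symmetric subspace of the sites.

Dephasing the label of $A$ turns $\rho$ into
\begin{align}
  \sigma=\frac1r\sum_i[i]\otimes\sum_\theta w(\theta)\,[\theta_i]\otimes[\theta]^{\otimes(n-1)} .
\end{align}
For the term with label $i$, select the orders so that all the vectors $g_l^{ij}$ making up $\theta_i$ are among those held fixed. The previous argument then shows that this term is separable between $A$ and $B^m$. The pinching inequality gives $\rho\leq r\sigma$.

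It remains to construct a test on $A$ and one receiver $B$. In the state $\rho$, the measured labels are independent and uniform. Suppose that four sites have labels $(i,i,j,j)$ with $i\neq j$. Then the registers carrying $(g_l^{ij})_l$ on the first two sites and $(g_l^{ji})_l$ on the last two are in the state $\omega^{\otimes L}$. Let $X_{ij}$ be $X$ acting on these registers, and define the four-site operator
\begin{align}
  \Theta:=\sum_{i\neq j}[i,i,j,j]\otimes(1-X_{ij}).
\end{align}
Its expectation in $\rho$ is at most $\gamma$. Let $N_i$ count the sites of $B$ with label $i$, and define on $B$
\begin{align}
  G:=\frac{\max_iN_i+r}{k}+2\sum_{\mathcal I}(\Theta_{\mathcal I}+\gamma),
\end{align}
where $\mathcal I$ runs over ordered quadruples of distinct sites. The operator $G$ commutes with permutations of the sites of $B$, and $G\geq1/r$. The expectation of $\max_iN_i-k/r$ is at most $(\sum_i\Var N_i)^{1/2}\leq\sqrt k$. Thus $\tr[\rho_BG]\leq1/r+\eta^2$ by~\eqref{eq:params}. By Markov's inequality, the projector $T=\{G\leq1/r+\eta\}$ satisfies $\tr[\rho_BT]\geq1-\eta$.

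We claim that every unit vector $a$ of one site satisfies
\begin{align}
  \sum_{t=1}^k[a]_t\leq kG, \label{eq:occupation}
\end{align}
where $t$ indexes the sites of $B$. Write $a=\sum_ic_i|i\rangle\otimes a_i$ with unit vectors $a_i$, and put $P_i=[i]\otimes[a_i]$. Then $[a]\leq\sum_iP_i$. The projectors $(P_i)_t$ commute with each other and with the label projectors, so we may argue with their joint eigenvalues. Let $n_i=\sum_t(P_i)_t$. Either two of the $n_i$ are at least $2$, or $\sum_in_i\leq\max_iN_i+r$. As $\sum_in_i\leq k$ always holds, we get
\begin{align}
  \sum_in_i\leq\max_iN_i+r+k\sum_{\mathcal I}\sum_{i\neq j}(P_i\otimes P_i\otimes P_j\otimes P_j)_{\mathcal I} \,. \label{eq:count}
\end{align}
The product vector $v=a_i\otimes a_i\otimes a_j\otimes a_j$ has $\|X_{ij}v\|^2\leq\gamma$. Therefore $|\langle v|\phi\rangle|\leq\sqrt\gamma+\|(1-X_{ij})\phi\|$ for all unit vectors $\phi$, which implies $[v]\leq2\gamma+2(1-X_{ij})$. The inner sum in~\eqref{eq:count} is thus at most $2(\Theta_{\mathcal I}+\gamma)$, and~\eqref{eq:occupation} follows.

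Let $\Pi_{AB}$ and $\Pi_B$ project onto the symmetric subspaces of the sites of $AB$ and of $B$. Our test is $Q=T\,\Pi_{AB}\,T$. Since $\rho_{AB}$ is supported on $\Pi_{AB}$, the Cauchy--Schwarz inequality gives
\begin{align}
  \tr[Q\rho_{AB}]\geq\tr[T\rho_B]^2\geq(1-\eta)^2 .
\end{align}
On the other hand, $\Pi_{AB}=\frac1{k+1}\Pi_B(1+\sum_tF_t)\Pi_B$, where $F_t$ swaps $A$ with site $t$. Using~\eqref{eq:occupation} and the fact that $T$ commutes with $\Pi_B$, we find for every unit vector $a$ of $A$ that
\begin{align}
  \langle a|Q|a\rangle=\frac1{k+1}\,\Pi_BT\Big(1+\sum_t[a]_t\Big)T\,\Pi_B\leq\frac1k+\frac1r+\eta\leq\frac1r+2\eta \,.
\end{align}
So $Q$ accepts every separable state of $AB$ with probability at most $1/r+2\eta$.

Now apply data processing to the measurement $\{Q,1-Q\}$. It bounds $\delta(\rho_{AB})$ and $E_R(A\!:\!B)$ from below by quantities that tend to $2(1-1/r)$ and $\log r$, respectively, as $\eta\to0$. Taking $\eta$ small enough completes the proof.
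\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{lm:smooth} and~\ref{lm:amplify}}
\label{app:std}

\begin{proof}[Proof of Lemma~\ref{lm:smooth}]
Let $\Gamma=(\rho-\lambda\sigma)_+$ and $S=\lambda\sigma+\Gamma\geq\rho$. The operator $C=(\lambda\sigma)^{1/2}S^{-1/2}$ is a contraction, and $\rho'=C\rho C^\dagger$ satisfies $\rho'\leq CSC^\dagger=\lambda\sigma$ and $\tr[\rho']\leq1$. With $\bar C=(C+C^\dagger)/2\leq1$, operator monotonicity of the square root gives
\begin{align}
  \tr[(1-\bar C)\rho]\leq\tr[(1-\bar C)S]=\tr[S]-\tr\big[(\lambda\sigma)^{1/2}S^{1/2}\big]\leq\tr[\Gamma].
\end{align}
Hence $\|(1-C)\rho^{1/2}\|_2^2\leq2\tr[\Gamma]$. The claim follows from $\|\rho-\rho'\|_1\leq2\|(1-C)\rho^{1/2}\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:amplify}]
Choose a Hermitian $W$ that is nonnegative on product states and has $\tr[W\omega]=-2c<0$. Fix an informationally complete POVM for each party, and expand $W=\sum_xf(x)\,M_{x_1}\otimes\dots\otimes M_{x_4}$ with real coefficients. The test applies these POVMs to each of the $L$ copies and accepts if the sum of the values $f(x)$ is at most $-cL$. On $\omega^{\otimes L}$ it accepts with probability tending to one. A state that is a product across the parties remains so after conditioning on earlier outcomes. Each value of $f$ then has nonnegative conditional mean. By the Azuma--Hoeffding inequality, the acceptance probability tends to zero, uniformly over such states.
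\end{proof}

\end{document}
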